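\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
\textbf{\LARGE Spectral Cochran-Mantel-Haenszel Scanning and the Detection Boundary for High-Dimensional Conditional Dependency}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine which homogeneous conditional associations between two high-dimensional variables can be distinguished from smooth confounding. The dependence created by inexact stratification is small in nuclear norm, so it can imitate a few strong canonical correlations but not many weak ones. For every spectrum of canonical correlations and every design in an arbitrary metric space, we give an explicit index that decides detectability up to logarithmic factors. A single polynomial-time test, built from Cochran-Mantel-Haenszel (CMH) statistics on strata of size two, has finite-sample level and attains this boundary for all spectra at once. It learns a score from many loosely matched pairs and tests it on a few tightly matched ones. A matching lower bound holds for all tests that are valid given the design. The boundary shows that, when the conditional densities are bounded, sufficiently diffuse dependence is detectable at a polynomial rate whatever the dimension of the conditioning variable. It also shows that increasing some canonical correlations can turn a detectable alternative into an undetectable one.
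\end{abstract}

\section{Introduction}

A test of conditional independence (CI) asks whether $X$ and $Y$ remain associated once $Z$ is held fixed. A continuous $Z$ cannot be held fixed exactly, so the analyst compares observations whose values of $Z$ are merely close. The variation in $Z$ that is left over creates dependence of its own. We ask how much true dependence is needed to stand out from this residual confounding when $X$ and $Y$ are rich objects, such as vectors or categorical variables with many levels.

One line of work controls the error of stratification directly. \citet{kim} bound it by a product of two distances, one for $X$ and one for $Y$. If both conditional laws are Lipschitz in Hellinger distance and the strata have diameter $h$, the spurious dependence has size $O(h^2)$. \citet{chen} extend the analysis to strata chosen from the observed $Z$, and give conditions under which strata of size two lose only a constant factor in power. \citet{kang} encode $X$ and $Y$ by dyadic trees and scan the resulting table with CMH statistics \citep{mh} on sparse strata. Their level guarantee needs $h=o(n^{-1/4})$. When $Z$ has a density on $\mathbb{R}^d$, strata of bounded size can meet this only for $d\le3$. They leave open how to obtain power for high-dimensional $X$ and $Y$, and suggest letting the observed associations guide the procedure.

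A second line of work studies optimality. \citet{canonne} and \citet{neykov} find worst-case separation rates for discrete and for low-dimensional $Z$, against alternatives that may change with $Z$. For a scalar variance or covariance that does not change with $Z$, the closest pairs of observations give the rate $n^{-1/2}\vee n^{-4/(d+4)}$ under Lipschitz conditions \citep{robins}, and this is optimal for the variance \citep{aronow}. Each of these results measures dependence by one number. Together they suggest that dependence weaker than $h^2$ is out of reach, and hence that a curse of dimensionality in $Z$ is unavoidable.

However, the bound $h^2$ holds in a much stronger norm than the Hellinger or $\chi^2$ distance. The spurious dependence in a matched pair is a matrix of rank one. Its average over pairs therefore has \emph{nuclear norm} $O(h^2)$, provided the conditional densities are bounded. Confounding has a fixed budget to share among all canonical correlations. A statistic that examines one contrast at a time must allow for the whole budget being spent on that contrast. A statistic that uses many contrasts together pays for it only once. The difficulty is that the right contrasts are unknown, and the data from which they must be learned are confounded too.

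We solve this problem for each spectrum $\rho$ of canonical correlations and each design. We define an index $\Gamma(\rho)$ from $\rho$ and the nearest-neighbor distances of the design. Our test, which is not told $\rho$, has power close to one when $\Gamma(\rho)\gtrsim\log^2n$ (Theorem~\ref{thm:power}). No valid test has non-trivial power against the alternatives with approximately this spectrum when $\Gamma(\rho)\lesssim\log^{-10}n$ (Theorem~\ref{thm:lower}). The constants do not depend on the metric space, its dimension, or the design.

The boundary has three features that are absent for binary variables. First, the conflict between small strata for validity and large strata for power is settled by using both: loose matches learn the score, and tight matches test it. Second, dependence whose canonical correlations have a large sum is detectable at a polynomial rate in every dimension, and even with no smoothness at all. Third, detectability is not monotone in the spectrum. A small group of larger canonical correlations can mask a large group of smaller ones, for every test.

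Several of our tools have precedents. The nuclear norm as a relaxation of mixtures of rank-one matrices is standard \citep{srebro}, and it is used to model latent variables by \citet{cpw}. \citet{cevid} cap singular values to reduce hidden confounding in regression. \citet{lundborg} learn a CI statistic on one part of the sample and evaluate it on another. \citet{dobriban} use two spatial scales for a different purpose, namely to correct pair differences by a fitted local polynomial. Our lower bound uses the duality between moment matching and polynomial approximation \citep{lns,wuyang}. Its main new step is Lemma~\ref{lem:match}, which matches mixed moments across all scales of the design at once, with a separate budget at each scale.

Some restriction of the null is necessary \citep{shah}. We use the marginal smoothness condition of \citet{kang} and add a bound on the conditional densities. As in that paper and in the classical CMH test, we target alternatives whose direction is common to all values of $Z$.

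\section{Method}\label{sec:method}

Let $X$ and $Y$ take values in $[k]=\{1,\dots,k\}$, where $k$ is even and $64\le k\le n$. A continuous variable on a cube of any dimension is brought to this form by a fixed dyadic tree with $k$ leaves of equal volume. The variable $Z$ takes values in a metric space $(\mathcal Z,\delta)$. We condition on its observed values $z_1,\dots,z_n$ throughout. A law $P$ assigns to each $z\in\mathcal Z$ a $k\times k$ probability table $P_z$ with margins $p_z$ and $q_z$, and the observations $(X_i,Y_i)\sim P_{z_i}$ are independent.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $s_1(A)\ge s_2(A)\ge\cdots$ for singular values. The Hellinger distance is given by $\mathcal D_H^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2/2$.

\begin{definition}[Model]\label{def:model}
Fix $L>0$ and $K\ge2$. The class $\cP$ consists of the laws such that, for all $z,z',x,y$,
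\begin{gather*}
\mathcal D_H(p_z,p_{z'})\vee\mathcal D_H(q_z,q_{z'})\le L\delta(z,z'),\\
p_z(x)\vee q_z(y)\le K/k,\qquad P_z(x,y)\le K^2/k^2 .
\end{gather*}
Put $\Delta_z=k(P_z-p_zq_z^\top)$. The null class is $\cP_0=\{P\in\cP:\Delta_z\equiv0\}$. A law in $\cP$ is \emph{homogeneous with spectrum $\rho$} if $\Delta_z=\theta(z)\Delta$ for some function $\theta:\mathcal Z\to[1,K]$ and some matrix $\Delta$ with $s_j(\Delta)=\rho_j$.
\end{definition}

For continuous variables, the conditions follow from Hellinger smoothness and bounds on the conditional densities. When the margins are uniform, the singular values of $\Delta_z$ are the canonical correlations of $X$ and $Y$ given $Z=z$, and $\|\Delta_z\|_F^2$ is the $\chi^2$ divergence from independence. We set $\rho_j=0$ for $j>k$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every $P\in\cP_0$.

\subsection{Spurious dependence in sparse strata}

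The design will enter only through the numbers
\[
t_i=\min\Big\{1,\ L^2\min_{i'\ne i}\delta(z_i,z_{i'})^2\Big\}.
\]
We label the observations so that $t_1\le\dots\le t_n$. For a stratum $\{i,i'\}$ of size two, let
\[
W=\frac k2(\mathbf e_{X_i}-\mathbf e_{X_{i'}})(\mathbf e_{Y_i}-\mathbf e_{Y_{i'}})^\top ,
\]
where $\mathbf e_x$ is a standard basis vector. This is $k$ times the difference between the observed table and its expectation given the margins under independence. For a score matrix $\Phi$, the sum of $\langle\Phi,W\rangle$ over strata is the numerator of a generalized CMH statistic \citep{landis}. Call a vector in $\{-1,1\}^k$ \emph{balanced} if its entries sum to zero.

\begin{theorem}[Spurious dependence]\label{thm:spurious}
\leavevmode
\begin{enumerate}[(i)]
\item For every $P\in\cP$, we have $\E W=(\Delta_{z_i}+\Delta_{z_{i'}})/2+A$ with $\|A\|_*\le4K\min\{1,L^2\delta(z_i,z_{i'})^2\}$.
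\item Let $u_g,v_g$ be finitely many balanced vectors, and let $\sum_g|c_{ig}|\le t_i/16$ for each $i$. Let $\Delta$ have zero row and column sums and entries at most $1/(2k)$ in absolute value. Then there is a random $P\in\cP$ with $\Delta_z\equiv\Delta$ such that, after averaging over $P$, the observations are independent with tables
\[
k^{-2}\Big(\one\one^\top+k\Delta+\sum_gc_{ig}u_gv_g^\top\Big),\qquad i\in[n].
\]
\end{enumerate}
\end{theorem}

Each matrix $u_gv_g^\top/k$ has nuclear norm one, so $t_i$ is the confounding budget at $z_i$ in both directions. By part (i), the bias of $\langle\Phi,W\rangle$ is governed by $\|\Phi\|$. Its standard deviation is governed by $\|\Phi\|_F$. A good score therefore has many singular values of the same size.

\subsection{Spectral CMH scanning}

We form strata greedily, by repeatedly removing the two closest of the remaining design points. Let $\delta_e$ be the distance within the $e$th pair and $W_e$ its matrix. Odd-numbered pairs are used for learning and even-numbered pairs for testing. Let $\cN$ be the set of powers of two in $[1,n/4]$, and let $\ell=\log(4n^2/\alpha)$. For $N\in\cN$, define
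\begin{align*}
U_N&=\frac1N\sum_{e=1}^NW_{2e-1},&V_N&=\frac1N\sum_{e=1}^NW_{2e},\\
\beta_N&=4K\min\{1,L^2\delta_{2N}^2\},&\nu_N&=3K\sqrt{k\ell/N}+2k\ell/N .
\end{align*}
Here $\beta_N$ bounds the confounding in either average, and $\nu_N$ bounds the noise.

Algorithm~\ref{alg} scans over $N$ with two rules. The first asks whether the singular values that stand above the noise exceed the confounding budget. The second caps the singular values of $U_N$ to obtain a score, and evaluates that score on the best-matched test pairs. The cost is that of sorting the pairwise distances, plus $O(\log n)$ singular value decompositions.

\begin{algorithm}[t]
\caption{Spectral CMH scan}\label{alg}
\begin{algorithmic}[1]
\State $N_*\gets\arg\min_{N\in\cN}(\beta_N+\nu_N)$
\For{$N\in\cN$}
\State Compute the singular value decomposition $U_N=\sum_js_j\mathbf u_j\mathbf v_j^\top$
\State Reject if $\sum_j(s_j-\nu_N)_+>\beta_N$ \Comment{First rule}
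\State $\Phi_N\gets\sum_j\min\{1,s_j/(5K\nu_N)\}\,\mathbf u_j\mathbf v_j^\top$
\State Reject if $\langle\Phi_N,V_{N_*}\rangle>\beta_{N_*}+\nu_{N_*}$ \Comment{Second rule}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finite-sample level control]\label{thm:level}
For every design and every $\alpha\in(0,1)$, Algorithm~\ref{alg} has level $\alpha$.
\end{theorem}

\subsection{The detection boundary}

For $m\in[n]$, put
\[
\sigma_m=\sqrt{k/m},\qquad J_m=1+\lfloor t_m/\sigma_m\rfloor,\qquad b=\min_{m\in[n]}(t_m+\sigma_m).
\]
With the $m$ best-matched observations, singular values are measured with noise $\sigma_m$. Confounding can move about $J_m$ of them by that amount. The number $b$ is the smallest attainable sum of bias and noise.

\begin{definition}[Detection index]
For $\rho_1\ge\dots\ge\rho_k\ge0$, let $H_m=\sum_{j\le J_m}\rho_j$ and $T_m=\sum_{j>J_m}\rho_j^2$. The detection index is
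\begin{equation}\label{eq:index}
\Gamma(\rho)=\max_{m:\ \sigma_m\le b}\ \max\left\{\frac{H_m}{J_m\sigma_m},\ \frac{T_m}{\sigma_m(b+H_m)}\right\}.
\end{equation}
\end{definition}

The first ratio is large when the head of the spectrum is visible and too heavy to be spurious. The second can be large even when every singular value lies far below the noise. In that case $U_N$ is a poor estimate of $\Delta$, but it is correlated enough with $\Delta$ to be a useful score.

\begin{theorem}[Power]\label{thm:power}
There is an absolute constant $C_0$ such that Algorithm~\ref{alg} rejects with probability at least $1-\alpha/n$ under every homogeneous law whose spectrum satisfies $\Gamma(\rho)\ge C_0K^3\ell^2$.
\end{theorem}

For the converse, the test may know the spectrum up to constant factors in size and multiplicity. It does not know the canonical directions or the margins. For an integer $M\le k$, let $\cQ_M(\rho)$ be the set of laws in $\cP$ for which $\Delta_z$ is a constant matrix $\Delta$ with
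\begin{equation}\label{eq:class}
s_j(\Delta)\ge\rho_j\quad\text{for }j\le k/M,\qquad s_j(\Delta)\le M\rho_{\lceil j/M\rceil}\quad\text{for all }j .
\end{equation}

\begin{theorem}[Optimality for every spectrum and design]\label{thm:lower}
For each $\eta\in(0,1)$ there are $M$ and $c>0$, depending only on $\eta$, such that the following hold for all $k\ge M$, all designs and all $\rho$.
\begin{enumerate}[(i)]
\item If $\Gamma(\rho)\le c/\log^{10}n$, then every test of level $\alpha$ has power at most $\alpha+\eta$ against some law in $\cQ_M(\rho)$.
\item If $\Gamma(\rho)\ge8M^3C_0K^3\ell^2$, then Algorithm~\ref{alg} has power at least $1-\alpha/n$ against every law in $\cQ_M(\rho)$.
\end{enumerate}
\end{theorem}

Part (i) covers tests that use large strata, regression, kernels, or the information in the margins. None of them improves on CMH statistics for matched pairs by more than a power of $\log n$ in signal strength.

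\section{Consequences}

\subsection{Example 1: equal canonical correlations}

Suppose a total dependence $\|\Delta\|_F=\epsilon$ is spread evenly over $R$ directions. The boundary is then at
\[
\epsilon_R=\min_{m\in[n]}\left\{\frac{t_m}{\sqrt R}+\sqrt{b\sigma_m}\right\}.
\]

\begin{corollary}[Separation rates]\label{cor:flat}
Let $\rho_j=\epsilon/\sqrt R$ for $j\le R$ and $\rho_j=0$ otherwise. Then $\Gamma(\rho)\le4\epsilon/\epsilon_R$ if $\epsilon\le\epsilon_R$, and $\Gamma(\rho)\ge\epsilon/(12\epsilon_R)$ if $\epsilon\ge2\epsilon_R$. Moreover:
\begin{enumerate}[(i)]
\item For every design, $\epsilon_R\le R^{-1/2}+2(k/n)^{1/4}$. This is the exact order when all $t_i=1$.
\item Fix $L$ and $d$, and draw the $z_i$ independently from a density on $[0,1]^d$ that is bounded above and away from zero. With probability tending to one, $\epsilon_R$ is within a power of $\log n$ of
\[
\sqrt{\frac kn}+b_d^{1/2}\Big(\frac kn\Big)^{1/4}+b_d\,R^{-d/(2d+16)},\qquad b_d=\Big(\frac k{n^2}\Big)^{2/(d+4)} .
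\]
\end{enumerate}
\end{corollary}

For $R=1$ and fixed $k$, part (ii) gives the familiar rate $n^{-1/2}\vee n^{-4/(d+4)}$. Whenever confounding matters, that is, when $b_d\gg\sqrt{k/n}$, spreading the same dependence over more directions makes it polynomially easier to detect. For large $d$, the last term is essentially a condition on the nuclear norm $\epsilon\sqrt R$.

Part (i) needs no smoothness, because with the discrete metric and $L=1$ the first condition of Definition~\ref{def:model} is empty. The bound on the densities then suffices to escape the hardness theorem of \citet{shah}.

The same happens for continuous variables whose canonical correlations decay slowly. Suppose that at every resolution $k$ the spectrum satisfies $\rho_j\ge\epsilon j^{-a}$ for $j\le k/2$, where $0<a<1$. Choose $k\asymp n^{1/3}$ with $1+\sqrt{n/k}\le k/2$. The first ratio in \eqref{eq:index} at $m=n$ is then at least of order $\epsilon n^{(1-a)/3}$. Hence $\epsilon\gtrsim n^{-(1-a)/3}\log^2n$ is detectable, whatever the dimension of $Z$.

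\subsection{Example 2: masking}

The head $H_m$ appears in a denominator of \eqref{eq:index}, and Theorem~\ref{thm:lower} shows that it belongs there. Let $w$ be a large even integer, $k=w^{10}$ and $n=w^{22}$. Use the discrete metric with $L=1$. Let $w^{16}$ observations form exactly matched pairs, and let the other $z_i$ be distinct. Then $b=w^{-3}$. For $m>w^{16}$ we have $J_m\asymp1/\sigma_m$ and $\sigma_m\ge w^{-6}$.

First let $\rho_j=w^{-9}$ for $j\le k/2$, and $\rho_j=0$ otherwise. At $m=n$ we have $T_m\asymp w^{-8}$ and $H_m\asymp w^{-3}$. Thus $\Gamma(\rho)\gtrsim w$, and the dependence is detectable.

Now raise the first $2w^6$ values to $w^{-7}$. The sum of squares is still of order $w^{-8}$. For $m>w^{16}$ we now have $\sigma_mH_m\asymp w^{-7}$, so both ratios are $O(1/w)$. At $m=w^{16}$ both are $O(1/w^2)$. The stronger dependence is therefore undetectable in the sense of Theorem~\ref{thm:lower}(i). The reason is that confounding can reverse the leading directions among the poorly matched observations. A score learned there then loses on the head what it gains on the tail.

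\section{Concluding remarks}

For high-dimensional $X$ and $Y$, the distance from independence does not determine whether conditional dependence can be detected. The whole spectrum matters, and \eqref{eq:index} says how. Sparse strata lose almost nothing, provided that the scores are learned and that the matching is used at more than one scale.

Our results have the following limits. The two bounds differ by a power of $\log n$, and we have not optimized the constants in the algorithm. The test takes $L$ and $K$ as inputs. The lower bound concerns tests that are valid given the design, and we have not proved it for tests that are valid only on average over a random design. Finally, we do not determine the boundary for unbounded conditional densities, or for canonical directions that rotate with $z$.

\clearpage
\section*{Supplementary Materials}
\setcounter{section}{0}\setcounter{equation}{0}
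\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs of the results in the main text}

Call $m$ \emph{admissible} if $\sigma_m\le b$, and let $m_*$ be a minimizer in the definition of $b$. Then $m_*$ is admissible. We repeatedly use
\begin{equation}\label{eq:basic}
b\le t_n+\sigma_n\le2,\qquad b/2\le t_m\vee\sigma_m\le J_m\sigma_m\le t_m+\sigma_m .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:spurious}}

(i) Expanding $W$ gives the stated mean with $A=\frac k2(p_{z_i}-p_{z_{i'}})(q_{z_i}-q_{z_{i'}})^\top$. Two probability vectors with entries at most $K/k$ satisfy
\[
\|p-p'\|_2^2=\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2\big(\sqrt{p(x)}+\sqrt{p'(x)}\big)^2\le\frac{8K}k\mathcal D_H^2(p,p').
\]
The bound follows because $A$ has rank at most one and $\mathcal D_H\le1$.

(ii) Independently for each $i$, select the index $g$ with probability $16|c_{ig}|/t_i$, and draw a uniform sign $\xi_i$. Put $\tilde u_i=\xi_iu_g$ and $\tilde v_i=\xi_i\operatorname{sgn}(c_{ig})v_g$. With the remaining probability, or if $t_i=0$, put $\tilde u_i=\tilde v_i=0$. Define
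\[
\varphi_i(z)=\tfrac14\big(\sqrt{t_i}-2L\delta(z,z_i)\big)_+,\qquad kp_z=\one+\sum_i\varphi_i(z)\tilde u_i,\qquad kq_z=\one+\sum_i\varphi_i(z)\tilde v_i,
\]
and let $P_z=p_zq_z^\top+\Delta/k$.

The $\varphi_i$ are $(L/2)$-Lipschitz, and at most one of them is non-zero at any point. So the entries of $kp_z$ lie in $[3/4,5/4]$, and
\[
\mathcal D_H(p_z,p_{z'})\le\|kp_z-kp_{z'}\|_\infty\le L\delta(z,z').
\]
The same holds for $q_z$. The entries of $k^2P_z$ lie in $[1/16,33/16]$, so $P\in\cP$. Finally, $P_{z_i}$ depends only on the $i$th draw, and it has the required mean because $\varphi_i(z_i)^2=t_i/16$. \qed

\subsection{Proof of Theorem~\ref{thm:level}}

We use the matrix Bernstein inequality \citep[Theorem~1.6]{tropp}. Let $B_e$ be independent centered $k\times k$ matrices with $\|B_e\|\le B$, and let $v$ bound both $\|\sum_e\E B_eB_e^\top\|$ and $\|\sum_e\E B_e^\top B_e\|$. Then $\|\sum_eB_e\|\le\sqrt{2v\ell}+2B\ell/3$ except with probability $2ke^{-\ell}$. For scalars, the one-sided bound fails with probability at most $e^{-\ell}$.

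\begin{lemma}\label{lem:noise}
Let $P\in\cP$, and let $E$ be $U_N-\E U_N$ or $V_N-\E V_N$. Then $\|E\|\le\nu_N$ except with probability $2ke^{-\ell}$. For a fixed matrix $\Phi$, except with probability $e^{-\ell}$,
\[
\langle\Phi,E\rangle\le3K\|\Phi\|_F\sqrt{\ell/N}+2k\|\Phi\|\ell/N\le\|\Phi\|\nu_N .
\]
\end{lemma}

\begin{proof}
We have $\|W\|=\|W\|_*\le k$. Also $WW^\top\preceq k^2(\mathbf e_{X_i}\mathbf e_{X_i}^\top+\mathbf e_{X_{i'}}\mathbf e_{X_{i'}}^\top)$, so $\|\E WW^\top\|\le2Kk$, and likewise for $W^\top W$. The variable $\langle\Phi,W\rangle$ is $k/2$ times a signed sum of four entries of $\Phi$, each with second moment at most $K^2\|\Phi\|_F^2/k^2$. Hence $\E\langle\Phi,W\rangle^2\le4K^2\|\Phi\|_F^2$. Apply the two Bernstein inequalities.
\end{proof}

Weyl's inequality $s_j(A+E)\le s_j(A)+\|E\|$ gives
\begin{equation}\label{eq:weyl}
\sum_j\big(s_j(A+E)-\lambda\big)_+\le\|A\|_*\qquad\text{whenever }\|E\|\le\lambda .
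\end{equation}
The distances $\delta_e$ are non-decreasing. So under the null, Theorem~\ref{thm:spurious}(i) gives $\|\E U_N\|_*\vee\|\E V_N\|_*\le\beta_N$. By \eqref{eq:weyl} and Lemma~\ref{lem:noise}, the first rule rejects at a given $N$ with probability at most $2ke^{-\ell}$. The score $\Phi_N$ is independent of $V_{N_*}$ and satisfies $\|\Phi_N\|\le1$, so the second rule rejects with probability at most $e^{-\ell}$. The total is at most $n(2k+1)e^{-\ell}\le\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

We first relate the greedy pairs to the nearest-neighbor distances.

\begin{lemma}\label{lem:greedy}
If $1\le e\le m/4$, then $\min\{1,L^2\delta_e^2\}\le4t_m$.
\end{lemma}

\begin{proof}
Let $r$ be the $m$th smallest nearest-neighbor distance, and suppose $\delta_e>2r$. After $e-1$ pairs have been removed, the remaining points are more than $2r$ apart. A remaining point with a neighbor within distance $r$ is therefore within $r$ of a removed point, and no two remaining points can use the same removed point. Thus $m\le4(e-1)$, a contradiction.
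\end{proof}

An admissible $m$ has $\sigma_m\le2$, so $m\ge k/4\ge16$. Let $N\in\cN$ satisfy $m/16<N\le m/8$. Lemma~\ref{lem:greedy} and $\ell\ge4$ give
\begin{equation}\label{eq:scale}
16K\sigma_m\le\nu_N\le44K\ell\sigma_m,\qquad\beta_N\le16Kt_m\le J_m\nu_N .
\end{equation}
Taking $m=m_*$ shows that $\beta_{N_*}+\nu_{N_*}\le44K\ell b$.

Now let $m$ attain $\Gamma=\Gamma(\rho)$, and drop the subscripts $m$ and $N$. By Theorem~\ref{thm:spurious}(i),
\[
U=\bar\theta\Delta+A+E,\qquad1\le\bar\theta\le K,\qquad\|A\|_*\le\beta\le J\nu .
\]
We work on the event $\|E\|\le\nu$.

\emph{The case $H>4J\nu$:} The sum of the $J$ largest singular values is a norm, so $\sum_{j\le J}s_j(U)\ge H-2J\nu$. Hence $\sum_j(s_j(U)-\nu)_+\ge H-3J\nu>\beta$, and the first rule rejects.

\emph{The case $H\le4J\nu$:} The first ratio in \eqref{eq:index} is at most $176K\ell<\Gamma$, so $T=\Gamma\sigma(b+H)$. Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ consists of the first $J$ terms of the singular value decomposition. Then
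\[
\|\Delta'\|_*=H,\qquad\|\Delta''\|_F^2=T,\qquad\|\Delta''\|\le H/J\le4\nu .
\]
Put $\lambda=5K\nu$ and $B=\bar\theta\Delta'+A$. Then $\|\bar\theta\Delta''+E\|\le\lambda$ and $\|B\|_*\le J\lambda$. The singular values of $U-\lambda\Phi$ are $(s_j(U)-\lambda)_+$, so \eqref{eq:weyl} gives $\|U-\lambda\Phi\|_*\le J\lambda$. Consequently,
\[
\lambda\langle\Phi,\Delta''\rangle=\big\langle\bar\theta\Delta''+E+B-(U-\lambda\Phi),\Delta''\big\rangle\ge T+\langle E,\Delta''\rangle-2\lambda H .
\]
We have $T\ge\Gamma\sigma^2$ and $T\ge\Gamma\sigma H$. Lemma~\ref{lem:noise} therefore shows that, except with probability $e^{-\ell}$,
\[
-\langle E,\Delta''\rangle\le12K\sigma\sqrt{\ell T}+64\ell\sigma H\le T/2
\]
when $C_0$ is large. Since $\langle\Phi,\Delta'\rangle\ge-H$, for large $C_0$ we obtain
\[
\langle\Phi,\Delta\rangle\ge\frac T{2\lambda}-3H\ge\frac{\Gamma(b+H)}{440K^2\ell}-3H>88K\ell b\ge2(\beta_{N_*}+\nu_{N_*}).
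\]
Condition on $\Phi$. By Theorem~\ref{thm:spurious}(i) and Lemma~\ref{lem:noise}, $\langle\Phi,V_{N_*}\rangle\ge\langle\Phi,\Delta\rangle-\beta_{N_*}-\nu_{N_*}$ except with probability $e^{-\ell}$. The second rule then rejects. The total failure probability is at most $(2k+2)e^{-\ell}\le\alpha/n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We divide the observations into blocks according to their budgets. Both hypotheses are built from random rank-one components, each with its own amplitude in every block. We need two lemmas. The first shows that a weak component affects any test essentially through an even polynomial of low degree in its amplitudes.

A \emph{random balanced vector} will mean $(\xi,-\xi)$ with $\xi$ uniform on $\{-1,1\}^{k/2}$.

\begin{lemma}\label{lem:component}
Let $w_i/k^2$, $i\in[n]$, be probability tables with $w_i(x,y)\ge1/2$. Let $u,v$ be independent random balanced vectors, and let $\psi$ be a test. For $\tau\in[-1/2,1/2]^n$, let $F(\tau)$ be its rejection probability under the tables $(w_i+\tau_iuv^\top)/k^2$, averaged over $u$ and $v$. Then $F$ is a polynomial. Its homogeneous part $F_l$ of degree $l\ge1$ vanishes for odd $l$, and
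\[
|F_l(\tau)|\le\big(4\|\tau\|_2^2/k\big)^{l/2}.
\]
\end{lemma}

\begin{proof}
Let $\E_0$ refer to $\tau=0$. Expanding the likelihood ratio gives $F_l(\tau)=\E_0[\psi\Lambda_l]$, where
\[
\Lambda_l=\sum_{|I|=l}\Big(\prod_{i\in I}\tau_i\Big)\chi_I,\qquad\chi_I=\E_{u,v}\prod_{i\in I}\frac{u(X_i)v(Y_i)}{w_i(X_i,Y_i)} .
\]
For odd $l$, the symmetry $u\mapsto-u$ gives $\chi_I=0$. Every factor in $\chi_I$ has mean zero under $\E_0$, so the $\chi_I$ are orthogonal.

Let $l$ be even and let $u'$ be an independent copy of $u$. Changing to the uniform measure costs a factor of at most $2$ for each $i\in I$, so
\[
\E_0\chi_I^2\le2^l\big\{\E(\langle u,u'\rangle/k)^l\big\}^2\le2^l\{(l-1)!!\}^2(2/k)^l\le l!\,(4/k)^l .
\]
The second inequality holds because $\langle u,u'\rangle/k$ is the mean of $k/2$ independent signs, whose moments are at most the Gaussian ones. Since $\sum_{|I|=l}\prod_{i\in I}\tau_i^2\le\|\tau\|_2^{2l}/l!$, the Cauchy--Schwarz inequality finishes the proof.
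\end{proof}

The second lemma chooses the amplitudes. In it, $\pi_j$ describes the $j$th true component after confounding has altered it. The signed measure $\omega$ describes components that are purely spurious.

\begin{lemma}\label{lem:match}
Let $S,D\ge1$ and $1=I_1\le\dots\le I_S$ be integers, and let $\lambda_s>0$ satisfy $I_s\lambda_s\ge\lambda_1$. Let $\zeta\in(0,1)$ and $\gamma=\zeta^2/(216D^3S^5)$. Suppose that $\rho_1\ge\dots\ge\rho_r\ge0$ satisfy, for every $s$,
\begin{equation}\label{eq:hyp}
\sum_{j\le I_s}\rho_j\le\gamma I_s\lambda_s,\qquad\sum_{j>I_s}\rho_j^2\le\gamma\lambda_s\Big(\lambda_1+\sum_{j\le I_s}\rho_j\Big).
\end{equation}
For $a\in\mathbb R^S$ put $|a|=\sum_s|a_s|/I_s$, and let $\bar a_j=(\rho_j/\lambda_s)_{s\le S}$. Then there are probability measures $\pi_1,\dots,\pi_r$ and a finite signed measure $\omega$ on $[-1,1]^S$ such that
\begin{equation}\label{eq:cost}
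\sum_j\int|a-\bar a_j|\,d\pi_j+\int|a|\,d|\omega|\le\zeta ,
\end{equation}
and $\sum_j\int f\,d\pi_j=\int f\,d\omega$ for every polynomial $f$ of degree at most $D$ with $f(-a)=f(a)$ and $f(0)=0$.
\end{lemma}

\begin{proof}
\emph{Reduction to one polynomial:} Give this finite-dimensional space of polynomials the norm $\sup|f(a)|/|a|$, the supremum being over non-zero $a\in[-1,1]^S$. Let $\mathcal B$ be its unit ball. We will show that for each $f\in\mathcal B$ there are points $a_1,\dots,a_r$ of the cube with
\begin{equation}\label{eq:goal}
\sum_j\{f(a_j)+|a_j-\bar a_j|\}\le2\zeta/3 .
\end{equation}
This suffices, for the following reason. Apply the minimax theorem on the compact convex sets of polynomials $f\in\mathcal B$ and of tuples $(\pi_j)$. It gives a tuple with
\[
\|\mathcal L\|+\sum_j\int|a-\bar a_j|\,d\pi_j\le2\zeta/3,
\]
where $\|\mathcal L\|$ is the dual norm of the functional $\mathcal L(f)=\sum_j\int f\,d\pi_j$. The dual unit ball is the closed convex hull of the functionals $f\mapsto\pm f(a)/|a|$, and its interior lies in their convex hull. So $\mathcal L$ is represented by a finitely supported $\omega$ with $\int|a|\,d|\omega|\le\|\mathcal L\|+\zeta/3$.

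We will use the following consequence of Bernstein's polynomial inequality. If $p$ is a univariate polynomial of degree at most $D$ with $|p|\le G$ on $[-h,h]$, then $|p'(x)|\le DG/\sqrt{h^2-x^2}$. Integrating,
\begin{equation}\label{eq:bern}
|p(x)-p(0)|\le2DG|x|/h\qquad\text{for }|x|\le h .
\end{equation}

\emph{Passing to an odd polynomial:} Fix $f\in\mathcal B$. Let $\Pi_sa$ be $a$ with its first $s-1$ coordinates set to zero, so that $\Pi_1a=a$ and $\Pi_{S+1}a=0$. Write
\[
f(\Pi_sa)-f(\Pi_{s+1}a)=a_sg_s(a).
\]
Each $g_s$ is an odd polynomial, and $f(a)=\sum_sa_sg_s(a)$. On the cube, $|f(\Pi_sa)|\le S/I_s$ because the $I_s$ are non-decreasing. So \eqref{eq:bern} gives $|g_s|\le2DS/I_s$. The odd polynomial $g=\sum_sg_s/\lambda_s$ therefore satisfies, on the cube,
\begin{equation}\label{eq:g}
|g|\le2DS^2/\lambda_1,\qquad|f(a)-\rho_jg(a)|=\Big|\sum_s(a_s-\bar a_{js})g_s(a)\Big|\le2DS|a-\bar a_j| .
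\end{equation}

\emph{Choosing the points:} Put $h=\zeta/(18DS^2)$, so that $2DS\gamma\le h\le1$. Let $G_s$ be the maximum of $|g|$ on $\Pi_s[-h,h]^S$. Then $G_1\ge\dots\ge G_{S+1}=0$. Since $g$ is odd, this set contains a point $a^{(s)}$ with $g(a^{(s)})=-G_s$.

Let $s(j)=\min\{s:I_s\ge j\}$, with $s(j)=S+1$ if there is no such $s$. Define $a_j$ to agree with $\bar a_j$ in the coordinates $s<s(j)$, and with $a^{(s(j))}$ in the others. If $s<s(j)$, then $j>I_s$, and the first part of \eqref{eq:hyp} gives $\rho_j/\lambda_s\le\gamma$. Hence $a_j\in[-h,h]^S$. Moreover,
\begin{equation}\label{eq:move}
\sum_j|a_j-\bar a_j|\le\sum_s\frac1{I_s}\sum_{j\le I_s}\Big(h+\frac{\rho_j}{\lambda_s}\Big)\le2Sh .
\end{equation}

\emph{The head cancels the tail:} Pass from $\Pi_{s(j)}a_j=a^{(s(j))}$ to $a_j$ by restoring the coordinates $s(j)-1,\dots,1$ in turn. The step that restores coordinate $s$ takes place in $\Pi_s[-h,h]^S$. So \eqref{eq:bern} gives
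\[
g(a_j)\le-G_{s(j)}+\frac{2D}h\sum_{s<s(j)}G_s\frac{\rho_j}{\lambda_s}.
\]
Put $\Sigma=\sum_j\rho_jG_{s(j)}$. For $j\le I_s$ we have $G_{s(j)}\ge G_s$, and so $G_s\sum_{j\le I_s}\rho_j\le\Sigma$. The second part of \eqref{eq:hyp} now yields
\begin{align*}
\sum_j\rho_jg(a_j)&\le-\Sigma+\frac{2D}h\sum_s\frac{G_s}{\lambda_s}\sum_{j>I_s}\rho_j^2\\
&\le-\Sigma+\frac{2DS\gamma}h(\lambda_1G_1+\Sigma)\le\frac{4D^2S^3\gamma}h=\frac\zeta3 .
\end{align*}
By \eqref{eq:g} and \eqref{eq:move}, the left side of \eqref{eq:goal} exceeds $\sum_j\rho_jg(a_j)$ by at most $(2DS+1)2Sh\le\zeta/3$.
\end{proof}

Now we prove part (i) of Theorem~\ref{thm:lower}.

\emph{Constants:} Choose $\mu\ge2$ so large that the partial sums $N_j$ of independent Poisson$(\mu)$ variables satisfy
\begin{equation}\label{eq:counts}
j\le N_j\le2\mu j\qquad\text{for all }j\ge1
\end{equation}
with probability at least $1-\eta/10$. This is possible by Chernoff's bound. Put
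\[
\zeta=\eta/(10\mu),\qquad\kappa=c_1/\log n,\qquad D=\lceil C_1\log n\rceil .
\]
The constants $M$ and $C_1$ will be large, $c_1$ small, and finally $c$ small, all depending only on $\eta$.

Let $r=\lfloor k/M\rfloor$. Write $\rho^\circ$ for the spectrum in the theorem, and from now on put $\rho_j=4\rho_j^\circ$ for $j\le r$ and $\rho_j=0$ for $j>r$. Truncation increases neither ratio in \eqref{eq:index}, since it either leaves $H_m$ unchanged or makes $T_m$ zero. Therefore $\Gamma:=\Gamma(\rho)\le16c/\log^{10}n\le1$.

\emph{Blocks:} Block $1$ consists of the indices $i\le4k/b^2$. For $s\ge2$, put $m_s=2^{s-2}(\lfloor4k/b^2\rfloor+1)$. As long as $m_s\le n$, block $s$ consists of the indices $i\le n$ with $m_s\le i<2m_s$. There are $S\le1+\log_2n$ blocks. Define
\[
I_1=1,\quad\lambda_1=\kappa b/2,\qquad\text{and}\qquad I_s=J_{m_s},\quad\lambda_s=\kappa\sigma_{m_s}\quad(s\ge2).
\]
For $s\ge2$ we have $\sigma_{m_s}<b/2$, and hence $t_{m_s}>b/2$. With \eqref{eq:basic}, this gives for every $s$
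\begin{equation}\label{eq:blocks}
\lambda_s\le\kappa,\qquad\lambda_1\le I_s\lambda_s\le2\kappa,\qquad\#(\text{block }s)\cdot\lambda_s^2\le\kappa^2k ,
\end{equation}
and also
\begin{equation}\label{eq:budget}
I_s\lambda_s\le2\kappa t_i\qquad\text{for $i$ in block $s\ge2$.}
\end{equation}
The two ratios at $m_*$ give $H_{m_*}\le\Gamma b$ and $T_{m_*}\le2\Gamma b^2$. Thus
\begin{equation}\label{eq:small}
\rho_1\le\Gamma b,\qquad\sum_j\rho_j^2\le3\Gamma b^2\le\kappa^2 .
\end{equation}
Condition \eqref{eq:hyp} now holds with $12\Gamma/\kappa^2$ in place of $\gamma$. For $s=1$ this follows from \eqref{eq:small}, and for $s\ge2$ from the two ratios at $m_s$. Since $D^3S^5/\kappa^2=O(\log^{10}n)$, we have $12\Gamma/\kappa^2\le\gamma$ for small $c$. Let $\pi_j$ and $\omega=\omega_+-\omega_-$ be the measures of Lemma~\ref{lem:match}.

\emph{The two priors:} Block $1$ may have no confounding budget, so we reset the first coordinate. Under $\pi_j$ we set it to $\bar a_{j1}\in[0,1]$, and under $\omega_\pm$ we set it to zero. Call the resulting measures $\pi_j'$ and $\omega_\pm'$. They still satisfy \eqref{eq:cost}.

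A \emph{component} is a triple $(a,u,v)$, where $a\in[-1,1]^S$ and $u,v$ are balanced. A finite collection $\mathcal C$ of components defines the matrices
\[
w_s=\one\one^\top+\sum_{(a,u,v)\in\mathcal C}\lambda_sa_s\,uv^\top .
\]
Let $\Psi(\mathcal C)$ be the rejection probability of the given test when the observations in block $s$ have table $w_s/k^2$. If this matrix has a negative entry, we use instead its Euclidean projection onto the set of probability tables.

Under $\E_\vartheta$, for $0\le\vartheta\le1$, let the amplitudes $a$ form a Poisson process with intensity $(1-\vartheta)\Omega_0+\vartheta\Omega_1$, where
\[
\Omega_0=\mu\omega_+',\qquad\Omega_1=\mu\Big(\omega_-'+\sum_{j\le r}\pi_j'\Big).
\]
Each amplitude is marked with two independent random balanced vectors. Since $I_S\le1+\sqrt n$, \eqref{eq:cost} gives
\begin{equation}\label{eq:mass}
\int\|a\|_\infty\,d(\Omega_0+\Omega_1)\le\mu(r+I_S\zeta)\le3\mu n .
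\end{equation}
The same bound holds before the reset.

\emph{Showing that the tables stay positive:} An entry of $w_s-\one\one^\top$ is a compound Poisson sum with symmetric jumps of size at most $\kappa$. For $|x|\le1$ and any real $y$, we have $x^2\le2|x-y|+y^2$. So by \eqref{eq:cost}, \eqref{eq:blocks} and \eqref{eq:small}, its variance is at most
\[
\mu\Big(2\lambda_s^2I_s\zeta+\sum_j\rho_j^2\Big)\le5\mu\kappa^2 .
\]
As $\cosh x-1\le x^2$ on $[-1,1]$, its moment generating function at $\pm1/\kappa$ is at most $e^{5\mu}$. Call $\mathcal C$ \emph{good} if all entries of all $w_s$ are at least $1/2$. For every $\vartheta$, the probability that $\mathcal C$ is not good is at most
\begin{equation}\label{eq:bad}
2Sk^2e^{5\mu-1/(2\kappa)}\le\frac{\eta}{30\mu n^2},
\end{equation}
provided $c_1$ is small.

\emph{Showing that $|\E_1\Psi-\E_0\Psi|\le3\eta/10$:} Differentiating the series for a Poisson expectation with finite intensity gives
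\[
\frac{d}{d\vartheta}\E_\vartheta\Psi=\E_\vartheta\int F^{\mathcal C}\,d(\Omega_1-\Omega_0),\qquad F^{\mathcal C}(a)=\E_{u,v}\Psi\big(\mathcal C+(a,u,v)\big)-\Psi(\mathcal C).
\]
Adding a component changes each table by at most $\|a\|_\infty/k$ in Frobenius norm, because the projection is a contraction. It therefore changes each table by at most $\|a\|_\infty$ in $\ell_1$ norm, and $|F^{\mathcal C}(a)|\le n\|a\|_\infty$. By \eqref{eq:mass} and \eqref{eq:bad}, the collections that are not good contribute at most $\eta/10$ to the derivative.

For good $\mathcal C$, apply Lemma~\ref{lem:component} with $\tau_i=\lambda_sa_s$ for $i$ in block $s$. By \eqref{eq:blocks}, $\|\tau\|_2^2/k\le\kappa^2S\|a\|_\infty^2$. For small $c_1$ we have $\kappa\sqrt S\le1/8$. So $F^{\mathcal C}$ is an even polynomial that vanishes at zero, and its part of degree $l$ is bounded by $(\|a\|_\infty/4)^l$.

By Markov's polynomial inequality, the derivative of $F^{\mathcal C}$ in $a_1$ is at most $\sum_ll^24^{-l}\le1$ in absolute value on the cube. Since $I_1=1$, \eqref{eq:cost} shows that undoing the reset changes the integral by at most $\mu\zeta=\eta/10$. Once the reset is undone, the terms of degree at most $D$ integrate to zero by Lemma~\ref{lem:match}. By \eqref{eq:mass}, the remaining terms contribute at most $3\mu n4^{-D}\le\eta/10$ for large $C_1$. Integrating over $\vartheta$ proves the claim.

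\emph{Realizing the priors within the model:} Call a component drawn from $\pi_j'$ \emph{true}, with label $j$ and cost $|a-\bar a_j|$. Call a component drawn from $\omega_\pm'$ \emph{spurious}, with cost $|a|$. By \eqref{eq:cost} and Markov's inequality, under either $\E_0$ or $\E_1$ the total cost exceeds one with probability at most $\eta/10$. Define
\[
\Delta=\frac1k\sum_{\text{true components}}\rho_{\text{label}}\,uv^\top ,
\]
which is zero under $\E_0$. By \eqref{eq:small} and the argument for \eqref{eq:bad}, all entries of $k\Delta$ lie in $[-1/2,1/2]$ except with probability $\eta/10$.

For $i$ in block $s$, we can write $w_s=\one\one^\top+k\Delta+\sum_gc_{ig}u_gv_g^\top$, where $g$ runs over the components. The coefficient is $\lambda_s(a_s-\bar a_{js})$ for a true component and $\lambda_sa_s$ for a spurious one. In block $1$ all coefficients vanish. In the other blocks, if the total cost is at most one, \eqref{eq:budget} gives $\sum_g|c_{ig}|\le2\kappa t_i\le t_i/16$. On these events, Theorem~\ref{thm:spurious}(ii) shows that $\Psi(\mathcal C)$ is an average of rejection probabilities over laws in $\cP$ with $\Delta_z\equiv\Delta$. In particular, $\E_0\Psi\le\alpha+\eta/10$.

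\emph{Checking the spectrum:} Under $\E_1$, the labels have independent Poisson$(\mu)$ multiplicities. On the event \eqref{eq:counts} there are at most $2\mu k/M$ true components, and their ordered weights $\rho_j'$ satisfy
\[
\rho_j'\ge4\rho^\circ_j\quad(j\le r),\qquad\rho_j'\le4\rho^\circ_{\lceil j/(2\mu)\rceil}\quad(\text{all }j).
\]
We have $\Delta=\mathbf U\operatorname{diag}(\rho')\mathbf V^\top$, where $\mathbf U$ and $\mathbf V$ have columns $u/\sqrt k$ and $v/\sqrt k$.

For $q\le p$, the singular values of a $p\times q$ matrix of independent signs lie in $\sqrt p\pm(C'\sqrt q+x)$ with probability at least $1-2e^{-c'x^2}$, where $C'$ and $c'$ are absolute constants \citep[Theorem~5.39]{vershynin}. Apply this with $p=k/2$ and $x=\sqrt p/4$. If $M$ is large and $k\ge M$, all singular values of $\mathbf U$ and $\mathbf V$ lie in $[1/2,2]$ except with probability $\eta/10$. Then $\rho_j'/4\le s_j(\Delta)\le4\rho_j'$. So \eqref{eq:class} holds for $\rho^\circ$ once $M\ge16\vee2\mu$.

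Under $\E_1$ we have excluded four events, each of probability at most $\eta/10$. Hence the infimum of the power over $\cQ_M(\rho^\circ)$ is at most
\[
\E_1\Psi+4\eta/10\le\E_0\Psi+7\eta/10\le\alpha+8\eta/10 .
\]
This proves part (i).

\emph{Part (ii):} Let $\rho$ again be the spectrum in the theorem, and let $\Delta$ satisfy \eqref{eq:class}. Fix an admissible $m$, and let $H',T'$ be the head and tail of the spectrum of $\Delta$. Since $r\ge k/(2M)$ and $\rho$ is non-increasing,
\[
H_m/(2M)\le H'\le M^2H_m .
\]
If $J_m\le r/2$, then also $T'\ge T_m/(4M)$. If $J_m>r/2$, then $T_m\le k(H_m/J_m)^2\le4MH_m^2/J_m$, so the second ratio for $\rho$ is at most $4M$ times the first. In either case, the larger ratio for $\Delta$ is at least $1/(8M^3)$ times the larger ratio for $\rho$. Theorem~\ref{thm:power} now applies. \qed

\subsection{Proof of Corollary~\ref{cor:flat}}

We drop the subscript $m$ and note that $H=(J\wedge R)\epsilon/\sqrt R$.

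Suppose $\epsilon=\vartheta\epsilon_R$ with $\vartheta\le1$. Then $\epsilon\le\vartheta(t/\sqrt R+\sqrt{b\sigma})$ for every $m$. Using $J\wedge R\le R$, $J\wedge R\le\sqrt{JR}$ and \eqref{eq:basic}, we get
\[
H\le\vartheta\big(t+\sqrt{Jb\sigma}\big)\le3\vartheta J\sigma .
\]
The second ratio vanishes unless $J<R$. In that case $\sigma H\ge t\epsilon/\sqrt R$, so it is at most $\min\{\epsilon^2/(b\sigma),\epsilon\sqrt R/t\}\le4\vartheta$.

Suppose $\epsilon=2\vartheta\epsilon_R$ with $\vartheta\ge1$. Some admissible $m$ has $t/\sqrt R+\sqrt{b\sigma}\le2\epsilon_R$. Indeed, if the minimizer is not admissible then $\epsilon_R>b$, and $m_*$ will do. For this $m$,
\[
t\le\epsilon\sqrt R/\vartheta,\qquad\sigma\le\sqrt{b\sigma}\le\epsilon/\vartheta .
\]
If $J\le R/2$, then $T\ge\epsilon^2/2$ and $\sigma(b+H)\le3\epsilon^2/\vartheta$. If $J>R/2$, then $H\ge\epsilon\sqrt R/2$ and $J\sigma\le2\epsilon\sqrt R/\vartheta$. In both cases $\Gamma(\rho)\ge\vartheta/6$.

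(i) Take $m=n$ and use $t_n\le1$ and $b\le2$. If all $t_i=1$, then $b\ge1$ and $\epsilon_R\ge R^{-1/2}+(k/n)^{1/4}$.

(ii) We claim that, with probability tending to one, every $t_m$ is within a power of $\log n$ of $(m/n^2)^{2/d}$. The expected number of points with a neighbor within distance $h$ is $O(n^2h^d)$. Markov's inequality with $h^d=m/(n^2\log^2n)$, and a union bound over dyadic $m$, give the lower bound.

For the upper bound with $m\le n/\log^2n$, divide the cube into $B\asymp n^2/(m\log^2n)$ equal cubes and reveal the points in order. Call a point a repeat if its cube is already occupied. Until there have been $n/4$ repeats, each point in the second half of the sample is a repeat with conditional probability at least a constant times $n/B$. By Chernoff's bound, there are at least $m$ repeats except with probability $o(1/n)$, and then $t_m=O(B^{-2/d})$. For larger $m$, take a partition into equal cubes whose volume is a large multiple of $(\log n)/n$. With probability tending to one, each of them contains at least two points. This proves the claim.

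Multiplying the $t_m$ by logarithmic factors changes $b$ and $\epsilon_R$ by at most such factors. We may therefore take
\[
t_m=(m/n^2)^{2/d}=b_d(b_d/\sigma_m)^{4/d},
\]
which gives $b\asymp b_d\vee\sqrt{k/n}$. If $b_d\le\sqrt{k/n}$, then $\epsilon_R\asymp\sqrt{k/n}$. Otherwise put $\sigma_m=b_dx$. Then $\epsilon_R/b_d$ has the order of the minimum of $x^{-4/d}R^{-1/2}+x^{1/2}$ over $x\ge\sqrt{k/n}/b_d$. The two terms balance at $x=R^{-d/(d+8)}$, and the stated expression follows. \qed

\end{document}
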